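\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bo}{{\bar\omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Path-Dependent Bellman Equations beyond the Uniform Norm:\\ Viscosity Solutions up to L\'evy's Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recursive optimal control, over a compact control set, of a possibly degenerate path-dependent stochastic system whose data need not be continuous in the uniform norm and may depend on the L\'evy area of the state. The drift and the diffusion have linear growth and are locally Lipschitz for a H\"older-type distance. Its modulus $\omega$ is only required to satisfy a doubling condition and $\omega(h)/\sqrt{h\log(1/h)}\to\infty$ as $h\to0$. We define viscosity solutions through cylindrical test functionals and one explicit barrier. We prove a comparison principle for semicontinuous sub- and super-solutions of polynomial growth, and show that the value functional is the unique solution. Without the limit condition on $\omega$, the state equation itself may have two solutions. As a consequence, the uniqueness theorems of Tang and Zhang hold, with their own definition, for all continuous solutions of polynomial growth under their Lipschitz assumption alone.
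\end{abstract}

\noindent\textbf{Keywords:} path-dependent Bellman equation, viscosity solution, comparison principle, H\"older norm, rough path, backward SDE.

\section{Introduction}

For controlled Markov diffusions, the value function is characterized as the unique viscosity solution of the Bellman equation; see Crandall, Ishii \& Lions \cite{CIL} for the underlying theory. When the coefficients depend on the history of the state, the functional It\^o calculus of Dupire \cite{Dupire} and Cont \& Fourni\'e \cite{CF} leads to a Bellman equation on a space of paths. This space is not locally compact and its norm is not smooth, so the classical uniqueness proof does not carry over.

One remedy is to test the equation on compact sets of paths. For first order equations this was done by Lukoyanov \cite{Luk}; see Gomoyunov \cite{Gom} for recent uniqueness results. Tang \& Zhang \cite{TZ} brought the idea to second order equations, using balls of $\alpha$-H\"older paths. They show that the value functional is a solution when the data are Lipschitz in the uniform norm. Their uniqueness theorems (we refer to the arXiv version) concern bounded, uniformly continuous solutions. They also require bounded data, and either a non-degenerate diffusion or twice differentiable coefficients.

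Ekren, Keller, Touzi \& Zhang \cite{EKTZ} and Ekren, Touzi \& Zhang \cite{ETZ} defined tangency through a nonlinear expectation. In that framework Ren, Touzi \& Zhang \cite{RTZ} proved comparison for degenerate equations that are continuous for an $L^p$-type distance. For pointwise tangency, Zhou \cite{Zhou} constructed a smooth gauge function and characterized the value functional for degenerate systems with data Lipschitz in the uniform norm; see also Cosso \& Russo \cite{CR} and Cosso, Gozzi, Rosestolato \& Russo \cite{CGRR}. Tang \& Zhou \cite{TZhou} extended this to abstract Hamiltonians, including Isaacs equations, and compared sub- and super-solutions that are locally Lipschitz in the uniform norm. Zhou, Touzi \& Zhang \cite{ZTZ} treated equations on a space of processes.

All these second order results need data that are continuous in the uniform norm. This excludes the H\"older norm and the $p$-variation of the state, the singular integrals $\int_0^t(t-s)^{-c}dx(s)$ of rough volatility models, the L\'evy area, and rough integrals. Yet a Lipschitz condition in a H\"older norm is a natural assumption for the state equation; compare Cont \& Kalinin \cite{CK}.

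This paper removes the restriction. We assume that the control set is compact, and that the drift and the diffusion have linear growth and are locally Lipschitz for the H\"older-type distance, or the rough path distance, with modulus $\omega$. Apart from a doubling condition we need only
\begin{equation}\label{levy}
\lim_{h\to0}\frac{\omega(h)}{\ell(h)}=\infty,\qquad \ell(h):=\sqrt{h\log(e/h)}.
\end{equation}
This covers $h^\alpha$ for all $\alpha\in(0,\frac12)$, as well as moduli arbitrarily close to L\'evy's modulus $\ell$. The costs are of polynomial growth and need not be Lipschitz in the path. Under these assumptions, stated precisely as (H) in Section \ref{s:control}, we obtain the following.
\begin{itemize}
\item The value functional is a viscosity solution in the sense of Definition \ref{d:visc}. Comparison holds for semicontinuous sub- and super-solutions of polynomial growth, for Bellman and for Isaacs equations (Theorems \ref{t:exist} and \ref{t:comp}).
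\item Suppose that the data are also continuous, and the drift and the diffusion of linear growth, in the uniform norm. Then continuous solutions of polynomial growth in the sense of \cite{TZ} or of \cite{Zhou} are solutions in our sense. Boundedness, uniform continuity, non-degeneracy and smoothness can therefore all be dropped from the uniqueness theorems of \cite{TZ} (Theorem \ref{t:unif}).
\item Condition \eqref{levy} is sharp, in the sense that whenever it fails there is a bounded Lipschitz diffusion coefficient for which the state equation has two solutions (Proposition \ref{p:sharp}).
\end{itemize}

The main difficulty is that a H\"older norm is not vertically differentiable, and can change by a large amount under a uniformly small perturbation. We build an equivalent of a power of this norm from the increments of the path over dyadic intervals. Each increment carries a weight that decays while its interval is being traversed, and is raised to a power that grows linearly with its level. The decay absorbs the large vertical derivatives, and the growing powers allow us to reach \eqref{levy}. Applied to one path, the construction gives a barrier with compact sublevel sets. Applied to two paths, it gives a finite-dimensional penalty whose Lyapunov inequality is uniform in the dimension. The usual Crandall--Ishii lemma then applies.

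Several ingredients are borrowed. The dyadic description of H\"older norms goes back to Ciesielski \cite{Cie}, and growing powers are familiar from smooth renormings of $c_0$ (see Bonic \& Frampton \cite{BF}). The smoothing \eqref{ups} of a running maximum is due to Zhou \cite{Zhou}. Test functions with a singular part appear in Crandall \& Lions \cite{CL} and in \cite{ZTZ}. Reduction to finite dimensions by partial maximization is used by Lions \cite{Lions}, and on path space by Peng \cite{Peng} and Zhou \cite{Zhou}. Our existence proof follows the BSDE argument of \cite{TZ}, with the barrier in place of their perturbation of the initial path.

Section \ref{s:prelim} constructs the barrier and the penalty. Section \ref{s:control} treats the control problem and dynamic programming. Section \ref{s:eq} defines viscosity solutions and states the main results. Existence is proved in Section \ref{s:exist} and uniqueness in Section \ref{s:uniq}. Two auxiliary lemmas are proved in the Appendix.

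\section{Preliminaries}\label{s:prelim}

\subsection{Spaces of paths}

The time horizon is $1$, and matrices carry the Frobenius norm. Fix $n\ge1$, $k\ge0$ and an antisymmetric bilinear map $[\cdot,\cdot]:\R^n\times\R^n\to\R^k$. Let $G=\R^n\times\R^k$ be the group with product
\[
(x,a)(x',a')=(x+x',\,a+a'+\tfrac12[x,x']).
\]
The case $k=0$ gives ordinary paths. For $[x,x']=x\otimes x'-x'\otimes x$, with values in the antisymmetric matrices, the second component will be the L\'evy area. Put
\[
Q(x,a)=|x|^4+|a|^2,\qquad |z|_G=Q(z)^{1/4}.
\]
Then $|z^{-1}|_G=|z|_G$ and $|zz'|_G\le C(|z|_G+|z'|_G)$.

Let $\Lambda$ be the set of continuous paths $\gamma_t:[0,t]\to G$ starting at $0$, with length $t\in[0,1]$. Let $\Lambda_{[t,t']}$ consist of those with length in $[t,t']$. Paths are extended to $[0,1]$ by their final value. With $\|\cdot\|_0$ the Euclidean supremum norm, $\Lambda$ is complete for
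\[
d_\infty(\gamma_t,\eta_s)=|t-s|+\|\gamma_t-\eta_s\|_0 .
\]
The increment of $\gamma$ over $I=[I^-,I^+]\subset[0,1]$ is $\gamma|_I=\gamma(I^-)^{-1}\gamma(I^+)=:(x^\gamma_I,a^\gamma_I)$.

A \emph{modulus} is a continuous nondecreasing function $w:(0,1]\to(0,\infty)$ satisfying the doubling condition $\frac12w(h)\le w(h/2)\le\theta w(h)$ for some $\theta<1$. Examples are $\ell$ and $h^\alpha$, $0<\alpha\le1$. We write
\[
\|\gamma\|_w=\sup_I\frac{\big|\gamma|_I\big|_G}{w(|I|)}.
\]
Throughout, $\omega$ and $\bo$ are moduli such that
\begin{equation}\label{moduli}
\bo(h)/\ell(h)\to\infty,\qquad \omega(h)/\bo(h)\to\infty\qquad(h\to0).
\end{equation}
For any modulus $\omega$ satisfying \eqref{levy}, one may take $\bo=\sqrt{\omega\ell}$. Our state space is
\[
\bC=\bigcup_{\mu>0}\bC_\mu,\qquad \bC_\mu=\{\gamma\in\Lambda:\|\gamma\|_\bo\le\mu\}.
\]
Each $\bC_\mu$ is compact for $d_\infty$ by the Arzel\`a--Ascoli theorem. Lipschitz conditions will refer to the distance
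\[
\rho(\gamma,\eta)=\sup_I|e_I(\gamma,\eta)|,\qquad
e_I(\gamma,\eta)=\Big(\frac{x_I^\gamma-x_I^\eta}{\omega(|I|)},\ \frac{a_I^\gamma-a_I^\eta}{\omega(|I|)^2}\Big).
\]
For $k=0$ this is $\|\gamma-\eta\|_\omega$.

A dyadic interval of length $2^{-j}$ has \emph{level} $j$. It is \emph{active} at time $t$ if $I^-\le t<I^+$. Let $\cD_N$ be the set of dyadic intervals in $[0,1]$ of level at most $N$, and put
\[
\iota_N=\sup_{h\le2^{-N}}\bo(h)/\omega(h).
\]
By \eqref{moduli}, $\iota_N\to0$. The following chaining estimate is proved in the Appendix.

\begin{lem}\label{l:chain}
For $\gamma,\eta\in\bC_\mu$ and all $N$, we have $\rho(\gamma,\eta)\le C_\mu\big(\max_{I\in\cD_N}|e_I(\gamma,\eta)|+\iota_N\big)$.
\end{lem}

In particular, $\rho(\gamma,\eta)$ and $\|\gamma-\eta\|_0$ tend to zero together, uniformly on $\bC_\mu$.

\subsection{Calculus of cylindrical functionals}

Let $W$ be a $d$-dimensional Brownian motion. For $z=(x,a)$ define $V(z):\R^n\to\R^{n+k}$ by $V(z)h=(h,\frac12[x,h])$. A \emph{lifted It\^o process} from $\gamma_t$ with coefficients $(b_s,\sigma_s)$ is a process $X=(x,a)$ with $X_t=\gamma_t$ and
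\[
dx(s)=b_s\,ds+\sigma_s\,dW(s),\qquad da(s)=\tfrac12[x(s),dx(s)],\qquad s\ge t.
\]
Here $X(s)$ is the value at time $s$, and $X_s$ is the path up to time $s$.

A functional on $\Lambda_{[t,t']}$ is \emph{cylindrical} if
\[
\varphi(\gamma_s)=\hat\varphi(s,\gamma(s_1),\dots,\gamma(s_l),\gamma(s)),\qquad s_1,\dots,s_l\le t,\quad\hat\varphi\in C_b^\infty .
\]
With $\nabla$ the gradient in the last variable and $V=V(\gamma(s))$, we set
\[
D_t\varphi=\partial_s\hat\varphi,\qquad D_x\varphi=V^T\nabla\hat\varphi,\qquad D_{xx}\varphi=V^T\nabla^2\hat\varphi\,V.
\]
For $k=0$ these are Dupire's derivatives. It\^o's formula reads
\begin{equation}\label{ito}
d\varphi(X_s)=(D_t\varphi+\mathcal A^{b_s,\sigma_s}\varphi)\,ds+(D_x\varphi)^T\sigma_s\,dW,
\end{equation}
where $\mathcal A^{b,\sigma}\varphi=\langle b,D_x\varphi\rangle+\tfrac12\Tr(\sigma\sigma^TD_{xx}\varphi)$. The map $z\mapsto z_0^{-1}z$ is affine, and its linear part sends $V(z)h$ to $V(z_0^{-1}z)h$. Hence the same formulas hold when $\gamma(s)$ is replaced by an increment ending at $s$.

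\subsection{A dyadic Lyapunov function}

Fix an integer $q\ge3$. For $I$ of level $j$, put
\[
p_I=p_j=4(j+q),\qquad\theta_I(t)=|I\cap[0,t]|/|I|.
\]
Let $\chi(s)=1-(1-s)_+^4$. This function is $C^3$ and concave. On $[0,\infty)$ it satisfies $0\le\chi'\le4$ and $\chi(s)\le4s$, and it equals $1$ on $[1,\infty)$. For $\delta>0$ and $y\in[0,\infty)^{\cD_N}$ define
\[
S_r(t,y)=\sum_{I\in\cD_N}\Big(\frac{e^{-2\theta_I(t)}}r\Big)^{p_I}y_I,\qquad
\Phi^\delta_N(t,y)=\delta^q+\int_\delta^\infty\chi(S_r(t,y))\,qr^{q-1}dr .
\]
The function $\Phi_N^\delta$ is continuous, and it is nondecreasing and concave in $y$. For $t$ in a fixed interval of level $N$ it is $C^3$ in $(t,y)$, with derivatives of polynomial growth. Time derivatives are taken from the right.

\begin{lem}\label{l:key}
Write $y_I=\nu_I^{p_I}$ with $\nu_I\ge0$, and let $R=\max_{I\in\cD_N}\nu_I$.

(i) We have $9^{-q}(\delta+R)^q\le\Phi^\delta_N(t,y)\le3^q(\delta+R)^q$.

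(ii) Let $w\in\{\omega,\bo\}$ and $K>0$. There is a constant $C_K$, depending only on $K$, $q$ and $w$, with the following property. Let $t<1$, let $\beta_I=0$ for inactive $I$, and suppose that for active $I$
\begin{equation}\label{beta}
\beta_I\le p_I\kappa_I\nu_I^{p_I-1}+p_I^2\kappa_I^2\nu_I^{p_I-2},\qquad\kappa_I:=\frac{K(\delta+R)}{w(|I|)}.
\end{equation}
Then $\partial_t\Phi^\delta_N+\sum_I\beta_I\,\partial_{y_I}\Phi^\delta_N\le C_K\Phi^\delta_N$ at $(t,y)$.
\end{lem}

\begin{proof}
(i) If $r\le e^{-2}R$ then $S_r\ge1$. Hence $\Phi^\delta_N\ge(\delta\vee e^{-2}R)^q$, and the lower bound follows from $1+e^2<9$. If $r\ge2R$ then
\[
S_r\le\sum_{j\ge0}2^j(R/r)^{4j+4q}\le2(R/r)^{4q}.
\]
Integrating gives $\Phi^\delta_N\le(\delta\vee2R)^q+R^q$, and hence the upper bound.

(ii) Let $I$ be the active interval of level $j$. Put $p=p_j$, $\tilde\nu=e^{-2\theta_I}\nu_I/r$ and $c=\kappa_I\sqrt{p|I|}/r$. Since $\kappa_I|I|/r\le c$, the contribution of $I$ to $\partial_tS_r+\sum\beta_I\partial_{y_I}S_r$ is at most
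\[
\frac p{|I|}\big(-2\tilde\nu^p+c\tilde\nu^{p-1}+c^2\tilde\nu^{p-2}\big)\le\frac{2p}{|I|}c^p
=2p_j2^j\Big(\frac{K\eps_j(\delta+R)}r\Big)^{p_j},\qquad\eps_j:=\frac{\sqrt{p_j2^{-j}}}{w(2^{-j})}.
\]
Inactive intervals contribute nothing. By \eqref{moduli}, $\eps_j\to0$, so
\[
C':=\sum_{j\ge0}2p_j2^j(9K\eps_j)^{p_j}<\infty .
\]
If $r\ge\delta$ and $\chi'(S_r)\ne0$, then $R\le e^2r$, so $r\ge r_0:=(\delta+R)/9$. As $p_j\ge4q$, we obtain
\[
\partial_t\Phi_N^\delta+\sum_I\beta_I\partial_{y_I}\Phi_N^\delta\le4C'\int_{r_0}^\infty(r_0/r)^{4q}qr^{q-1}dr=\tfrac43C'r_0^q\le\tfrac43C'\Phi^\delta_N.\qedhere
\]
\end{proof}

\subsubsection{The barrier}

Following \cite{Zhou}, for $0\le Q\le M$ let
\begin{equation}\label{ups}
\Upsilon(M,Q)=\frac{(M-Q)^3}{M^2}+3Q,\qquad\Upsilon(0,0)=0 .
\end{equation}
For $M>0$ we have
\[
M\le\Upsilon\le3M,\qquad0\le\partial_Q\Upsilon\le3,\qquad|\partial_Q^2\Upsilon|\le6/M,\qquad\partial_M\Upsilon(M,M)=0.
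\]
By homogeneity, for every integer $l\ge3$ the function $\Upsilon^l$ is $C^2$ with locally Lipschitz second derivatives. For $\gamma\in\Lambda$ and dyadic $I$, set
\[
Q_I=Q(\gamma|_I),\qquad M_I=\max_{s\in I}Q(\gamma|_{[I^-,s]}),\qquad
\nu_I(\gamma)=\frac{\Upsilon(M_I,Q_I)^{1/4}}{\bo(|I|)},
\]
and let $R_N(\gamma)=\max_{I\in\cD_N}\nu_I(\gamma)$. Then $R_N(\gamma)\le3^{1/4}\|\gamma\|_\bo$. Conversely, an interval of length at most $2^{-j}$ is covered by at most two adjacent intervals of level $j$. Therefore
\begin{equation}\label{osc}
\big|\gamma|_I\big|_G\le CR_N(\gamma)\,\bo(|I|\vee2^{-N})\qquad\text{for every interval }I .
\end{equation}
It follows that $\|\gamma\|_\omega\le CR_N(\gamma)+\iota_N\|\gamma\|_\bo$. So there is $C_0$, independent of $N$, such that
\begin{equation}\label{C0}
\begin{aligned}
1+\|\gamma\|_\omega&\le C_0(1+R_N(\gamma))&&\text{if }\iota_N\|\gamma\|_\bo\le1,\\
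1+\|\gamma\|_0&\le C_0(1+R_N(\gamma))&&\text{if }k=0 .
\end{aligned}
\end{equation}

Fix $L>0$, which will be the constant in (H), and put $L_1=L(1+L)$. With $\lambda$ to be chosen in the next lemma, define
\[
\Psi_N(\gamma_t)=e^{-\lambda t}\Phi^1_N\big(t,(\nu_I(\gamma_t)^{p_I})_{I\in\cD_N}\big),\qquad\Psi=\sup_N\Psi_N .
\]
We call $\Psi$ the \emph{barrier}. The functionals $\Psi_N$ are continuous on $\Lambda$ and increase with $N$, so $\Psi$ is lower semicontinuous. By Lemma \ref{l:key}(i) and \eqref{osc},
\begin{equation}\label{equiv}
C^{-1}(1+\|\gamma\|_\bo)^q\le\Psi(\gamma)\le C(1+\|\gamma\|_\bo)^q,\qquad\gamma\in\Lambda .
\end{equation}

Along a lifted It\^o process, $M_I$ increases only when $M_I=Q_I$, and there $\partial_M(\Upsilon^l)=0$. Hence \eqref{ito} holds for $\nu_I^{p_I}$ and for $\Psi_N$, with the derivatives computed by the chain rule and $M_I$ treated as a constant.

\begin{lem}\label{l:barrier}
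There is $\lambda$ such that the following assertions hold.

(i) For all $N$, all $\gamma_t\in\Lambda$ with $t<1$, and all $b,\sigma$ with $|b|+|\sigma|\le C_0L_1(1+R_N(\gamma_t))$,
\[
(D_t\Psi_N+\mathcal A^{b,\sigma}\Psi_N+L\Psi_N)(\gamma_t)\le0 .
\]

(ii) A lifted It\^o process from $\gamma_t\in\bC$ with bounded coefficients has its paths in $\bC$ almost surely.

(iii) Let $X$ be a lifted It\^o process from $\gamma_t\in\bC$ with paths in $\bC$, and suppose that $|b_s|+|\sigma_s|\le L_1(1+\|X_s\|_\omega)$. Then for $s\ge t$ and $p\ge1$,
\begin{equation}\label{moment}
E\big[e^{L(s-t)}\Psi(X_s)\big]\le\Psi(\gamma_t),\qquad E\|X_1\|_\bo^p\le C_p(1+\|\gamma_t\|_\bo)^p .
\end{equation}
\end{lem}

\begin{proof}
(i) Let $I$ be active. Direct differentiation gives $|D_xQ_I|\le CQ_I^{3/4}$ and $|D_{xx}Q_I|\le CQ_I^{1/2}$. By the bounds following \eqref{ups}, the same estimates hold with $\Upsilon(M_I,Q_I)$ in place of $Q_I$. Therefore $\beta_I:=\mathcal A^{b,\sigma}(\nu_I^{p_I})$ satisfies the inequality in \eqref{beta} with $C(|b|+|\sigma|)/\bo(|I|)$ in place of $\kappa_I$. For inactive $I$ we have $\beta_I=0$. Concavity in $y$ gives
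\[
\mathcal A^{b,\sigma}\Phi_N^\delta\le\sum_I\beta_I\partial_{y_I}\Phi_N^\delta .
\]
Now apply Lemma \ref{l:key}(ii) with $\delta=1$ and $K=CC_0L_1$, and take $\lambda=L+C_K$.

(ii) The same computation, with $K$ proportional to a bound for the coefficients, shows that $e^{-C's}\Psi_N(X_s)$ is a nonnegative local supermartingale for some $C'$ independent of $N$. By monotone convergence, $E\Psi(X_1)<\infty$.

(iii) Let $\mu\ge\|\gamma_t\|_\bo$ and $\tau=\inf\{s\ge t:\|X_s\|_\bo>\mu\}\wedge1$. Then $X_\tau\in\bC_\mu$. If $\iota_N\mu\le1$, then (i) and \eqref{C0} give
\[
E\big[e^{L(s\wedge\tau-t)}\Psi_N(X_{s\wedge\tau})\big]\le\Psi(\gamma_t).
\]
Let $N\to\infty$ and then $\mu\to\infty$, and use Fatou's lemma. This proves the first inequality. The second follows from it, from \eqref{equiv} and from Jensen's inequality, since the construction works for every integer $q\ge3$.
\end{proof}

\subsubsection{The penalty}

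For $\gamma\in\Lambda$ let $\xi(\gamma)=(\gamma|_I)_{I\in\cD_N}\in G^{\cD_N}$. For $I\in\cD_N$, the vector $e_I(\gamma,\eta)$ is a linear function of $(\xi,\zeta)=(\xi(\gamma),\xi(\eta))$. Define
\[
P^\delta_N(t,\xi,\zeta)=\Phi^\delta_N\big(t,(|e_I|^{p_I})_{I\in\cD_N}\big).
\]
At a given time $t$, let $\bV(\xi)$ be the block column with entry $V(\xi_I)$ for active $I$ and $0$ otherwise. Given $b,b',\sigma,\sigma'$, put
\begin{equation}\label{double}
B=\begin{pmatrix}\bV(\xi)b\\ \bV(\zeta)b'\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\bV(\xi)\sigma\\ \bV(\zeta)\sigma'\end{pmatrix},\qquad
\mathcal BP=\langle B,\nabla P\rangle+\tfrac12\Tr(\Sigma\Sigma^T\nabla^2P),
\end{equation}
where $\nabla$ acts on $(\xi,\zeta)$. Thus $(\partial_t+\mathcal B)P$ is the drift of $P$ along two lifted It\^o processes driven by the same Brownian motion.

\begin{lem}\label{l:pen}
For $\mu,K>0$ there is a constant $C$, independent of $N$ and $\delta$, with the following property. Let $\iota_N\le\delta$, let $\gamma_t,\eta_t\in\bC_\mu$, and write $\rho=\rho(\gamma_t,\eta_t)$. Then at $(t,\xi(\gamma_t),\xi(\eta_t))$,
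\[
C^{-1}(\delta+\rho)^q\le P^\delta_N\le C(\delta+\rho)^q .
\]
If moreover $t<1$, the norms of $b,b',\sigma,\sigma'$ are at most $K$, and $|b-b'|+|\sigma-\sigma'|\le K(\delta+\rho)$, then
\[
(\partial_t+\mathcal B)P^\delta_N\le CP^\delta_N .
\]
\end{lem}

\begin{proof}
Let $R=\max_{I\in\cD_N}|e_I|$. By Lemma \ref{l:chain}, $\delta+R\le\delta+\rho\le C(\delta+R)$. The first assertion follows from Lemma \ref{l:key}(i).

For active $I$, the diffusion coefficient of $e_I$ under $\mathcal B$ is, column by column,
\[
\Big(\frac{\sigma-\sigma'}{\omega(|I|)},\ \frac{[x_I^\gamma-x_I^\eta,\sigma]+[x_I^\eta,\sigma-\sigma']}{2\omega(|I|)^2}\Big).
\]
The drift has the same form with $b,b'$. Since $|x_I^\gamma-x_I^\eta|\le\rho\,\omega(|I|)$ and $|x_I^\eta|\le C\mu\,\omega(|I|)$, both have norm at most $C(\delta+R)/\omega(|I|)$. The gradient and the Hessian of $|e|^p$ have operator norms $p|e|^{p-1}$ and $p(p-1)|e|^{p-2}$. Hence $\beta_I=\mathcal B|e_I|^{p_I}$ satisfies \eqref{beta} with $w=\omega$ and a larger constant. It vanishes for inactive $I$. Concavity in $y$ and Lemma \ref{l:key}(ii) finish the proof.
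\end{proof}

\subsection{Backward stochastic differential equations}

We use the existence, uniqueness, comparison and $L^2$ estimates for BSDEs with a Lipschitz generator and square integrable data \cite{EPQ}. We also use the formula for linear equations \cite[Proposition 2.2]{EPQ}. Suppose that a square integrable pair satisfies
\[
-dY=(AY+\langle\vartheta,Z\rangle+c)\,dr-Z\,dW\quad\text{on }[t,s],
\]
with $|A|,|\vartheta|\le L$ and $c$ square integrable. Then
\begin{equation}\label{linear}
Y(t)=\tilde E\Big[\Gamma(s)Y(s)+\int_t^s\Gamma(r)c(r)\,dr\,\Big|\,\mathscr F_t\Big],\qquad\Gamma(r)=\exp\int_t^rA .
\end{equation}
Here $\tilde E$ is the expectation under the Girsanov measure for which $W-\int_t^\cdot\vartheta$ is a Brownian motion. The moments of its density are bounded in terms of $L$.

\section{The control problem and its dynamic programming principle}\label{s:control}

Let $U$ be a compact metric space. Consider functionals $b:\bC\times U\to\R^n$, $\sigma:\bC\times U\to\R^{n\times d}$, $f:\bC\times\R\times\R^d\times U\to\R$ and $g:\bC\cap\Lambda_{[1,1]}\to\R$. Our assumption is the following.

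\medskip
\noindent(H) \emph{The functionals $b,\sigma,f,g$ are jointly continuous when the path is restricted to any $(\bC_\mu,d_\infty)$. There are $L>0$ and $m\ge1$ such that
\[
|b(\gamma,u)|+|\sigma(\gamma,u)|\le L(1+\|\gamma\|_\omega),\qquad|f(\gamma,0,0,u)|,\ |g(\gamma)|\le L(1+\|\gamma\|_\bo)^m .
\]
For every $\mu$ there are a constant $L_\mu$ and a nondecreasing continuous function $\varpi_\mu$ with $\varpi_\mu(0)=0$ such that, for paths in $\bC_\mu$,
\begin{align*}
|b(\gamma_t,u)-b(\eta_t,u)|+|\sigma(\gamma_t,u)-\sigma(\eta_t,u)|&\le L_\mu\,\rho(\gamma_t,\eta_t),\\
|f(\gamma_t,y,z,u)-f(\eta_s,y',z',u)|&\le\varpi_\mu(d_\infty(\gamma_t,\eta_s))+L(|y-y'|+|z-z'|).
\end{align*}}

We work on the canonical Wiener space. Let $\mathcal U_t$ be the set of $U$-valued processes on $[t,1]$ that are progressively measurable for the filtration of $W(\cdot)-W(t)$. For $\gamma_t\in\bC$ and $u\in\mathcal U_t$, the state $X=X^{\gamma_t,u}=(x,a)$ solves
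\begin{equation}\label{sde}
dx(s)=b(X_s,u(s))\,ds+\sigma(X_s,u(s))\,dW(s),\quad da(s)=\tfrac12[x(s),dx(s)],\quad X_t=\gamma_t .
\end{equation}

\begin{lem}\label{l:sde}
Under (H), equation \eqref{sde} has a unique strong solution with paths in $\bC$, and this solution satisfies \eqref{moment}. For $\gamma_t,\eta_t\in\bC_\mu$, we have $\|X_1^{\gamma_t,u}-X_1^{\eta_t,u}\|_0\to0$ in probability as $\|\gamma_t-\eta_t\|_0\to0$, uniformly in $t,u,\gamma_t,\eta_t$.
\end{lem}

\begin{proof}
Let $X,X'$ be lifted It\^o processes from $\gamma_t,\eta_t\in\bC_{\mu'}$. Let $\tau$ be the first exit time of either from $\bC_{\mu'}$, capped at $1$. Suppose that up to time $\tau$ their coefficients are bounded by $K$ and differ by at most $K(\delta+\rho(X_s,X_s'))$. Choose $N$ with $\iota_N\le\delta$. Then Lemma \ref{l:pen} and It\^o's formula give
\begin{equation}\label{stab}
E\,\rho(X_\tau,X'_\tau)^q\le C_{\mu',K}\big(\delta+\rho(\gamma_t,\eta_t)\big)^q .
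\end{equation}
For two solutions of \eqref{sde} this applies with every $\delta>0$. By \eqref{moment}, the probability that $\tau<1$ is uniformly small for large $\mu'$. This proves uniqueness and the last assertion.

For existence, let $X^h$ solve \eqref{sde} with $X^h_{(s-h)\vee t}$ as the path argument of the coefficients. It is constructed on successive intervals of length $h$. On each of them the coefficients are bounded by a finite random variable known at the left endpoint. By localization and Lemma \ref{l:barrier}(ii), $X^h$ has its paths in $\bC$. It therefore satisfies \eqref{moment} uniformly in $h$.

By uniform continuity on $\bC_{\mu'}\times U$, the delay changes the coefficients before the exit from $\bC_{\mu'}$ by at most a deterministic amount that tends to zero with $h$. So \eqref{stab} shows that $(X^h)$ is Cauchy in probability for $\|\cdot\|_0$. Its limit has paths in $\bC$, by \eqref{moment} and Fatou's lemma. The same uniform continuity shows that the coefficients converge uniformly in probability. Hence the limit solves \eqref{sde}.
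\end{proof}

For $s\in[t,1]$ and a square integrable $\mathscr F_s$-measurable variable $Y_s^0$, write $\mathbb G^{\gamma_t,u}_{t,s}[Y_s^0]=Y(t)$, where
\begin{equation}\label{bsde}
-dY(r)=f(X^{\gamma_t,u}_r,Y(r),Z(r),u(r))\,dr-Z(r)\,dW(r),\qquad Y(s)=Y_s^0 .
\end{equation}
The cost and the value functional are the deterministic quantities
\[
J(\gamma_t,u)=\mathbb G^{\gamma_t,u}_{t,1}\big[g(X_1^{\gamma_t,u})\big],\qquad\tilde v(\gamma_t)=\sup_{u\in\mathcal U_t}J(\gamma_t,u).
\]

\begin{thm}\label{t:dpp}
Under (H), $\tilde v$ is continuous on each $\bC_\mu$ and satisfies $|\tilde v(\gamma)|\le C(1+\|\gamma\|_\bo)^m$. Moreover,
\begin{equation}\label{dpp}
\tilde v(\gamma_t)=\sup_{u\in\mathcal U_t}\mathbb G^{\gamma_t,u}_{t,s}\big[\tilde v(X_s^{\gamma_t,u})\big],\qquad t\le s\le1 .
\end{equation}
\end{thm}

\begin{proof}
The growth bound follows from \eqref{moment} and the $L^2$ estimate for BSDEs.

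Let $X,X'$ start from $\gamma_t,\eta_t\in\bC_\mu$ with the same control, and let $(Y,Z)$ be the solution of the BSDE defining $J(\gamma_t,u)$. By \eqref{linear}, $|J(\gamma_t,u)-J(\eta_t,u)|\le e^L\tilde E\Delta$, where
\[
\Delta=|g(X_1)-g(X_1')|+\int_t^1|f(X_r,Y,Z,u)-f(X'_r,Y,Z,u)|\,dr .
\]
The $L^2$ norm of $\Delta$ is bounded in terms of $\mu$. Let $\Omega'$ be the event that $X_1,X_1'\in\bC_{\mu'}$ and $\|X_1-X_1'\|_0\le\eps$. On $\Omega'$, the variable $\Delta$ is at most a constant that tends to zero with $\eps$ for fixed $\mu'$. By H\"older's inequality, the complement contributes at most $C\,\mathbb P(\Omega\setminus\Omega')^{1/4}$ to $\tilde E\Delta$. Choose $\mu'$ large, then $\eps$ small, and apply Lemma \ref{l:sde}. We find that $J(\cdot,u)$, and hence $\tilde v$, is uniformly continuous on the paths of length $t$ in $\bC_\mu$, uniformly in $t$ and $u$. In particular $\tilde v(X_s)$ is measurable.

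Now fix $s$ and $u\in\mathcal U_t$. Freezing the Brownian path up to time $s$ turns $u$ into a control $u'\in\mathcal U_s$. Under the regular conditional probability given $\mathscr F_s$, the processes $X,Y,Z$ solve the forward and backward equations on $[s,1]$ with the frozen data $(X_s,u')$; compare \cite{CTT}. By uniqueness,
\[
Y(s)=J(X_s,u')\le\tilde v(X_s)\quad\text{a.s.}
\]
The comparison theorem for BSDEs gives ``$\le$'' in \eqref{dpp}.

For the converse, let $\eps>0$. By the equicontinuity just proved and the compactness of the sets $\bC_\mu$, the paths of length $s$ in $\bC$ can be partitioned into countably many Borel sets $O_i$, with controls $u_i\in\mathcal U_s$ such that $J(\cdot,u_i)\ge\tilde v-\eps$ on $O_i$. Use $u$ before time $s$, and then $u_i$ on the event $\{X_s\in O_i\}$. For this control $Y(s)\ge\tilde v(X_s)-\eps$. Hence $\tilde v(\gamma_t)\ge\mathbb G^{\gamma_t,u}_{t,s}[\tilde v(X_s)]-e^L\eps$, which proves \eqref{dpp}.

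Finally, let $\gamma_{t,s}$ be the constant extension of $\gamma_t$ to length $s$. By \eqref{dpp} and \eqref{linear},
\[
|\tilde v(\gamma_t)-\tilde v(\gamma_{t,s})|\le e^L\sup_u\tilde E\Big[|\tilde v(X_s)-\tilde v(\gamma_{t,s})|+\int_t^s|f(X_r,\tilde v(\gamma_{t,s}),0,u(r))|\,dr\Big].
\]
On the event $\{X_1\in\bC_{\mu'}\}$, the distance $\|X_s-\gamma_{t,s}\|_0$ tends to zero uniformly with $s-t$. Splitting the expectation as above, we see that the right side tends to zero with $s-t$, uniformly for $\gamma_t\in\bC_\mu$. This gives continuity on $\bC_\mu$.
\end{proof}

The conditioning argument also shows that $\tilde v(\gamma_t)$ equals the essential supremum of $Y(t)$ over controls adapted to the whole Brownian filtration, which is the definition used in \cite{TZ,Zhou}.

\section{The path-dependent Bellman equation}\label{s:eq}

\subsection{The equation and its viscosity solutions}

Define
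\[
\mathcal H(\gamma,y,p,A,u)=\tfrac12\Tr\big(\sigma\sigma^T(\gamma,u)A\big)+\langle b(\gamma,u),p\rangle+f\big(\gamma,y,\sigma^T(\gamma,u)p,u\big).
\]
We consider the equation
\begin{equation}\label{ppde}
\mathcal E[v](\gamma_t):=-D_tv(\gamma_t)-H\big(\gamma_t,v(\gamma_t),D_xv(\gamma_t),D_{xx}v(\gamma_t)\big)=0,\qquad t<1,
\end{equation}
where $H=\inf_i\sup_{u\in U_i}\mathcal H(\cdot,u)$ for a nonempty family of nonempty sets $U_i\subset U$. The \emph{Bellman equation} is the case $H=\sup_{u\in U}\mathcal H$. Isaacs equations arise when $U$ is a product and the $U_i$ are its sections. Since $U$ is compact, $H$ is continuous when the path is restricted to $\bC_\mu$.

Fix an integer $q\ge3$ with $q>m$, and let $\Psi$ be the corresponding barrier.

\begin{defn}\label{d:visc}
Let $v:\bC\to\R$ satisfy $|v(\gamma)|\le C(1+\|\gamma\|_\bo)^m$. Below, $\eps>0$ and $0\le t<t'\le1$ are arbitrary, and $\varphi$ is any cylindrical functional on $\Lambda_{[t,t']}$.

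(i) $v$ is a \emph{viscosity sub-solution} of \eqref{ppde} if it is upper semicontinuous on each $\bC_\mu$, and $\mathcal E[\varphi](\gamma_t)\le0$ whenever $\gamma_t\in\bC$ and
\[
0=(v-\eps\Psi-\varphi)(\gamma_t)=\max_{\bC\cap\Lambda_{[t,t']}}(v-\eps\Psi-\varphi).
\]

(ii) $v$ is a \emph{viscosity super-solution} if it is lower semicontinuous on each $\bC_\mu$, and $\mathcal E[\varphi](\gamma_t)\ge0$ whenever $\gamma_t\in\bC$ and
\[
0=(v+\eps\Psi-\varphi)(\gamma_t)=\min_{\bC\cap\Lambda_{[t,t']}}(v+\eps\Psi-\varphi).
\]

(iii) $v$ is a \emph{viscosity solution} if it is both.
\end{defn}

Thus $v-\eps\Psi$ and $v+\eps\Psi$ are tested in the usual way, and $\Psi$ is never differentiated. The exponent $m$ in (H) may be increased freely, so any polynomial growth is covered.

\begin{rem}
The barrier cannot be omitted. Consider the heat equation with $n=1$ and $k=0$, and let
\[
v(\gamma_t)=(1-t)\frac{\|\gamma_t\|_\omega\sin\|\gamma_t\|_\omega}{1+\|\gamma_t\|_\omega}.
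\]
This functional is bounded, is continuous on each $\bC_\mu$, and vanishes at $t=1$. For $t<1$, appending a short line segment to $\gamma_t$ gives arbitrarily close paths with any prescribed larger norm $\|\cdot\|_\omega$. So $v$ has upper and lower limits $\pm(1-t)$ at $\gamma_t$, while $|v(\gamma_t)|<1-t$. No $d_\infty$-continuous functional touches $v$ from either side. With $\eps=0$ in the definition, both $v$ and $0$ would be solutions.
\end{rem}

For $k=0$ we also recall two earlier notions, for a continuous functional $v$ on $\Lambda$. In both, super-solutions are defined symmetrically. A functional is of class $\mathscr C^{1,2}$ if it has a continuous extension to c\`adl\`ag paths with continuous Dupire derivatives $D_t$, $D_x$, $D_{xx}$.

The first is that of \cite{TZ}. Fix $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$. Let $\bC^\alpha_\mu$ be the set of paths with $\alpha$-H\"older seminorm at most $\mu$. For $\gamma_t\in\bC^\alpha_\mu$, let $\mathcal J^+_{\mu,\kappa}(\gamma_t,v)$ consist of the $\psi\in\mathscr C^{1,2}(\Lambda)$ with $\psi(\gamma_t)=v(\gamma_t)$ that have two properties on the set
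\[
\{\eta_s\in\bC^\alpha_\mu:\ t\le s\le t+\kappa,\ \|\eta_s-\gamma_t\|_0<\kappa\}.
\]
First, $\psi\ge v$ there. Second, the $\beta$-H\"older norms of $\psi$ and its derivatives, for the metric $|t-s|^{1/2}+\|\gamma_t-\eta_s\|_0$, have sum at most $1/\kappa$. Then $v$ is a \emph{Tang--Zhang sub-solution} if for all $M_0>0$ and $\kappa\in(0,1)$,
\begin{equation}\label{tz}
\limsup_{\mu\to\infty}\ \sup\big\{\mathcal E[\psi](\gamma_t):\gamma_t\in\bC^\alpha_\mu,\ \|\gamma_t\|_0<M_0,\ t<1-\kappa,\ \psi\in\mathcal J^+_{\mu,\kappa}(\gamma_t,v)\big\}\le0 .
\end{equation}

The second is that of \cite{Zhou}, here for paths starting at $0$. The functional $v$ is a \emph{Crandall--Lions sub-solution} if $\mathcal E[\psi](\gamma_t)\le0$ whenever $t<1$, $\psi\in\mathscr C^{1,2}(\Lambda_{[t,1]})$ has polynomial growth together with its derivatives, $\psi\ge v$ on $\Lambda_{[t,1]}$, and $\psi(\gamma_t)=v(\gamma_t)$.

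\subsection{Main results}

Recall that the moduli $\omega$ and $\bo$ satisfy \eqref{moduli}.

\begin{thm}\label{t:exist}
Under (H), the value functional $\tilde v$ is a viscosity solution of the Bellman equation.
\end{thm}

\begin{thm}\label{t:comp}
Assume (H). Let $v_1$ be a viscosity sub-solution and $v_2$ a viscosity super-solution of \eqref{ppde}. If $v_1\le v_2$ on paths of length $1$, then $v_1\le v_2$ on $\bC$. In particular, $\tilde v$ is the only viscosity solution of the Bellman equation with terminal value $g$.
\end{thm}

The solution therefore does not depend on the choice of $q$ and $\lambda$. For the setting of the uniform norm we use the following assumption.

\medskip
\noindent(H$_0$) \emph{We have $k=0$. The data are defined and jointly continuous for paths in $(\Lambda,d_\infty)$, they satisfy (H), and $|b(\gamma,u)|+|\sigma(\gamma,u)|\le L(1+\|\gamma\|_0)$.}
\medskip

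The Lipschitz assumption (H1) of \cite{TZ} implies (H$_0$), for instance with $\omega(h)=h^{1/4}$ and $\bo(h)=h^{1/3}$.

\begin{thm}\label{t:unif}
Assume (H$_0$). Let $v$ be continuous on $\Lambda$ with $|v(\gamma)|\le C(1+\|\gamma\|_0)^m$. If $v$ is a Tang--Zhang or a Crandall--Lions sub-solution (super-solution) of \eqref{ppde}, then its restriction to $\bC$ is a viscosity sub-solution (super-solution).

Consequently, in either of these two senses, comparison holds on $\Lambda$ for continuous sub- and super-solutions of polynomial growth. The Bellman equation has at most one such solution with terminal value $g$, and it agrees with $\tilde v$ on the dense set $\bC$.
\end{thm}

Under (H1), the value functional is continuous on $\Lambda$, has linear growth, and is a Tang--Zhang solution \cite{TZ}. Theorem \ref{t:unif} shows that it is the only one of polynomial growth.

The next result shows that the control problem may be ill posed without \eqref{levy}.

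\begin{prop}\label{p:sharp}
Let $n=d=1$ and $k=0$. Let $w$ be a modulus with $\liminf_{h\to0}w(h)/\ell(h)<\infty$. There are $c>0$ and $\sigma:\Lambda\to[0,1]$, with $|\sigma(\gamma)-\sigma(\eta)|\le c\|\gamma-\eta\|_w$, such that $X=0$ and $X=W$ both solve
\[
dX(s)=\sigma(X_s)\,dW(s),\qquad X(0)=0 .
\]
\end{prop}

\begin{proof}
Take $c>\liminf w/\ell$ and $\sigma(\gamma)=1\wedge c\|\gamma\|_w$. L\'evy's theorem \cite[Theorem 1.1.1]{CsR} gives, almost surely and for all $t\in(0,1]$,
\[
\lim_{h\to0}\ \sup_{s\le t-h}\frac{|W(s+h)-W(s)|}{\ell(h)}=\sqrt2 .
\]
Hence $c\|W_t\|_w\ge1$, so $\sigma(W_t)=1$ for all $t>0$. On the zero path, $\sigma$ vanishes.
\end{proof}

\begin{example}
Let $\omega(h)=h^\alpha$ with $\alpha<\frac12$. On each $\bC_\mu$, the following functionals are continuous, and Lipschitz for $\rho$ among paths of equal length.

(1) For $k=0$: the $\alpha$-H\"older seminorm, and the $p$-variation seminorm with $p\ge1/\alpha$.

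(2) For $k=0$ and $0<c<\alpha$: the singular integral
\[
\int_0^t(t-s)^{-c}d\gamma(s):=t^{-c}\gamma(t)+c\int_0^t\frac{\gamma(t)-\gamma(s)}{(t-s)^{1+c}}\,ds .
\]

(3) For the area bracket and $\alpha>\frac13$: the L\'evy area, and rough integrals of smooth one-forms with bounded derivatives \cite[Chapter 4]{FH}.

In general these functionals are not continuous functions of the $\R^n$-valued path in the uniform norm. Assumption (H) holds if $b,\sigma,f,g$ are bounded Lipschitz functions of finitely many of them and of the remaining variables. In (1) and (2), boundedness is not needed.
\end{example}

\section{Existence of viscosity solutions}\label{s:exist}

\begin{proof}[Proof of Theorem \ref{t:exist}]
Continuity and growth were proved in Theorem \ref{t:dpp}. Let $\varphi$ be cylindrical on $\Lambda_{[t,t']}$, and put
\[
\mathscr L\varphi(\gamma,u)=D_t\varphi(\gamma)+\mathcal H\big(\gamma,\varphi(\gamma),D_x\varphi(\gamma),D_{xx}\varphi(\gamma),u\big).
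\]
Take $\gamma_t\in\bC$, $s\in(t,t']$ and $u\in\mathcal U_t$. Let $X=X^{\gamma_t,u}$, and let $(Y,Z)$ solve \eqref{bsde} with $Y(s)=\tilde v(X_s)$. By \eqref{ito} and the Lipschitz continuity of $f$, the pair $(Y-\varphi(X),Z-\sigma^TD_x\varphi(X))$ solves a linear BSDE with source $\mathscr L\varphi(X_r,u(r))$. So \eqref{linear} gives
\begin{equation}\label{repr}
Y(t)-\varphi(\gamma_t)=\tilde E\big[\Gamma(s)(\tilde v-\varphi)(X_s)\big]+\mathcal I(s,u),
\end{equation}
where $\mathcal I(s,u)=\tilde E\int_t^s\Gamma(r)\mathscr L\varphi(X_r,u(r))\,dr$.

Under the Girsanov measure, $X$ is a lifted It\^o process with coefficients $(b+\sigma\vartheta,\sigma)$. Hence Lemma \ref{l:barrier}(iii) applies under this measure. Since $0<\Gamma(s)\le e^{L(s-t)}$, we get
\begin{equation}\label{super}
\tilde E[\Gamma(s)\Psi(X_s)]\le\Psi(\gamma_t).
\end{equation}
The functional $\mathscr L\varphi$ has polynomial growth and is uniformly continuous on each $(\bC_\mu\cap\Lambda_{[t,t']})\times U$. Together with \eqref{moment}, this yields
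\begin{equation}\label{expand}
\mathcal I(s,u)=\tilde E\int_t^s\mathscr L\varphi(\gamma_t,u(r))\,dr+o(s-t)\qquad(s\downarrow t),
\end{equation}
uniformly in $u$.

Suppose first that $\tilde v-\eps\Psi-\varphi$ has maximum $0$ at $\gamma_t$. By \eqref{super}, the first term on the right of \eqref{repr} is at most $\eps\Psi(\gamma_t)=(\tilde v-\varphi)(\gamma_t)$. Hence $Y(t)-\tilde v(\gamma_t)\le\mathcal I(s,u)$. Taking the supremum over $u$ and using \eqref{dpp} and \eqref{expand}, we obtain
\[
0\le(s-t)\sup_{\bar u\in U}\mathscr L\varphi(\gamma_t,\bar u)+o(s-t).
\]
Thus $\mathcal E[\varphi](\gamma_t)\le0$.

Suppose next that $\tilde v+\eps\Psi-\varphi$ has minimum $0$ at $\gamma_t$. The same term is now at least $-\eps\Psi(\gamma_t)=(\tilde v-\varphi)(\gamma_t)$. Hence $\mathcal I(s,u)\le Y(t)-\tilde v(\gamma_t)\le0$. For a constant control $\bar u$, \eqref{expand} gives $\mathscr L\varphi(\gamma_t,\bar u)\le0$. Thus $\mathcal E[\varphi](\gamma_t)\ge0$.
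\end{proof}

\section{Uniqueness of viscosity solutions}\label{s:uniq}

\subsection{The general case}

We use the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} in the following form. Let $\mathcal O$ be a locally compact subset of a Euclidean space, let $\bar v_1$ and $-\bar v_2$ be upper semicontinuous on $\mathcal O$, and let $\Xi$ be $C^2$ near $\mathcal O\times\mathcal O$. Suppose that $\bar v_1(z_1)-\bar v_2(z_2)-\Xi(z_1,z_2)$ has a maximum at some point. Then for each $h>0$ there are symmetric matrices $A_1,A_2$ such that, at that point,
\begin{equation}\label{ci}
(\nabla_{z_1}\Xi,A_1)\in\bar J^{2,+}_{\mathcal O}\bar v_1,\qquad(-\nabla_{z_2}\Xi,A_2)\in\bar J^{2,-}_{\mathcal O}\bar v_2,\qquad
\begin{pmatrix}A_1&0\\0&-A_2\end{pmatrix}\le\nabla^2\Xi+h\,\mathrm{Id}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:comp}]
Suppose that $v_1>v_2$ somewhere. Fix $\eps>0$ so small that $v_1^\eps=v_1-\eps\Psi$ and $v_2^\eps=v_2+\eps\Psi$ satisfy
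\[
c_0:=\sup_{\gamma_t\in\bC}e^{(L+1)t}(v_1^\eps-v_2^\eps)(\gamma_t)>0 .
\]
By \eqref{equiv} and $q>m$, there is $M>0$ with $v_1^\eps\le M$ and $v_2^\eps\ge-M$. For the same reason, the sets $\{v_1^\eps\ge-M-1\}$ and $\{v_2^\eps\le M+1\}$ lie in some $\bC_\mu$. They are compact by semicontinuity. The numbers $\eps$, $M$ and $\mu$ stay fixed.

\medskip
\emph{Step 1. Doubling the path.} For $\delta>0$, choose $N$ with $\iota_N\le\delta$ and put
\[
\Pi(t,\xi,\zeta)=\delta^{-1}e^{-\lambda't}P^\delta_N(t,\xi,\zeta).
\]
For $\gamma,\eta\in\bC_\mu$, $u\in U$ and $|\vartheta|\le L$, let $\mathcal B^{u,\vartheta}_{\gamma,\eta}$ be the operator \eqref{double} whose two pairs of coefficients are $(b+\sigma\vartheta,\sigma)$ evaluated at $(\gamma,u)$ and at $(\eta,u)$. By (H) and Lemma \ref{l:pen}, we can choose $\lambda'$ independently of $\delta$ so that
\begin{equation}\label{Pi}
\big(\partial_t\Pi+\mathcal B^{u,\vartheta}_{\gamma_t,\eta_t}\Pi+L\Pi\big)(t,\xi(\gamma_t),\xi(\eta_t))\le0,\qquad\gamma_t,\eta_t\in\bC_\mu,\ t<1 .
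\end{equation}
Consider
\begin{equation}\label{max1}
c=\max_{t,\gamma_t,\eta_t}e^{(L+1)t}\big[v_1^\eps(\gamma_t)-v_2^\eps(\eta_t)-\Pi(t,\xi(\gamma_t),\xi(\eta_t))\big].
\end{equation}
On the diagonal $\Pi\le\delta^{q-1}$, so $c\ge c_0/2$ for small $\delta$. The bracket can be positive only on $\bC_\mu\times\bC_\mu$, so the maximum is attained. At a maximizer $\Pi\le2M$, and Lemma \ref{l:pen} gives
\begin{equation}\label{close}
d_\infty(\gamma_t,\eta_t)\le C\rho(\gamma_t,\eta_t)\le C_1\delta^{1/q},
\end{equation}
with $C_1$ independent of $\delta$.

For small $\delta$, no maximizer has $t=1$. Otherwise compactness and semicontinuity would give a path of length $1$ at which $v_1^\eps>v_2^\eps$. Fix such a $\delta$, small enough that also
\begin{equation}\label{small}
\varpi_\mu(C_1\delta^{1/q})<\tfrac12e^{-(L+1)}c_0 .
\end{equation}
Let $t^*<1$ be the largest time of a maximizer of \eqref{max1}, and let $I_*$ be the interval of level $N$ that is active at $t^*$. The set of active intervals in $\cD_N$ is constant on $[I_*^-,I_*^+)$. From now on, $\bV$ refers to this set.

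\medskip
\emph{Step 2. Reduction to finite dimensions.} On $\mathcal O=I_*\times G^{\cD_N}$ define
\begin{align*}
\bar v_1(t,\xi)&=(-M-1)\vee\sup\{v_1^\eps(\gamma_t):\xi(\gamma_t)=\xi\},\\
\bar v_2(s,\zeta)&=(M+1)\wedge\inf\{v_2^\eps(\eta_s):\xi(\eta_s)=\zeta\},
\end{align*}
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. For $r>-M-1$, the set $\{\bar v_1\ge r\}$ is the image of the compact set $\{v_1^\eps\ge r\}\cap\Lambda_{I_*}$ under a continuous map. Hence $\bar v_1$ is bounded and upper semicontinuous, and the supremum is attained wherever $\bar v_1>-M-1$. The symmetric statements hold for $\bar v_2$.

We claim the following. Let $t<I_*^+$, $\bar v_1(t,\xi)>-M-1$ and $((p_0,p),A)\in\bar J^{2,+}_{\mathcal O}\bar v_1(t,\xi)$, and let $A^\circ$ be the $\xi\xi$-block of $A$. Then there is $\gamma_t\in\bC_\mu$ with $\xi(\gamma_t)=\xi$ and $v_1^\eps(\gamma_t)=\bar v_1(t,\xi)$, such that
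\begin{equation}\label{jet}
-p_0\le H\big(\gamma_t,\bar v_1(t,\xi),\bV(\xi)^Tp,\bV(\xi)^TA^\circ\bV(\xi)\big).
\end{equation}

Suppose first that the jet lies in $J^{2,+}_{\mathcal O}$, and let $\gamma_t$ attain the supremum. For $h>0$, take the quadratic polynomial with value $\bar v_1(t,\xi)$, gradient $(p_0,p)$ and Hessian $A+h\,\mathrm{Id}$ at $(t,\xi)$. It dominates $\bar v_1$ near $(t,\xi)$. Gluing it to the constant $M$ gives a smooth function $F\ge\bar v_1$ that is constant outside a compact set.

For $r\in I_*$, the vector $\xi(\eta_r)$ is a proper polynomial function of $\eta(r)$ and of the values of $\eta$ at the level $N$ dyadic points in $(0,I_*^-]$. So $\varphi(\eta_r)=F(r,\xi(\eta_r))$ is cylindrical on $\Lambda_{[t,I_*^+]}$, with
\[
D_x\varphi=\bV^T\nabla_\xi F,\qquad D_{xx}\varphi=\bV^T\nabla^2_\xi F\,\bV .
\]
It touches $v_1^\eps$ from above at $\gamma_t$. Definition \ref{d:visc} and the limit $h\to0$ give \eqref{jet}.

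For a jet in the closure, apply this to the approximating jets, and take a convergent subsequence of the corresponding paths in $\bC_\mu$. Its limit attains $\bar v_1(t,\xi)$ by upper semicontinuity, and \eqref{jet} passes to the limit by the continuity of $H$. This proves the claim. The same proof gives the reversed inequality for the sub-jets of $\bar v_2$.

\medskip
\emph{Step 3. Doubling the time.} For $h>0$, let $c_h\ge c$ be the maximum over $\mathcal O\times\mathcal O$ of
\[
e^{(L+1)t}\big[\bar v_1(t,\xi)-\bar v_2(s,\zeta)-\Pi(t,\xi,\zeta)-(t-s)^2/h\big],
\]
attained at $(t_h,\xi_h,s_h,\zeta_h)$. The bracket is positive there. Hence neither truncation in Step 2 is active, and these points stay in a compact set. Also $(t_h-s_h)^2\le2Mh$. By semicontinuity, as $h\to0$,
\[
c_h\to c,\qquad(t_h-s_h)^2/h\to0,
\]
and every limit point comes from a maximizer of \eqref{max1}. Such a maximizer has time at most $t^*<I_*^+$. Hence $t_h,s_h<I_*^+$ for small $h$.

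Put $\Xi=\Pi+(t-s)^2/h+c_he^{-(L+1)t}$. The function $\bar v_1-\bar v_2-\Xi$ has maximum $0$ at $(t_h,\xi_h,s_h,\zeta_h)$. By \eqref{ci} and Step 2, there are paths $\gamma^h,\eta^h\in\bC_\mu$, attaining $\bar v_1(t_h,\xi_h)$ and $\bar v_2(s_h,\zeta_h)$, such that
\begin{multline*}
-\partial_t\Pi+(L+1)c_he^{-(L+1)t_h}\le\sup_{u\in U}\Big[\mathcal H\big(\gamma^h,\bar v_1,\bV(\xi_h)^T\nabla_\xi\Pi,\bV(\xi_h)^TA_1^\circ\bV(\xi_h),u\big)\\
-\mathcal H\big(\eta^h,\bar v_2,-\bV(\zeta_h)^T\nabla_\zeta\Pi,\bV(\zeta_h)^TA_2^\circ\bV(\zeta_h),u\big)\Big].
\end{multline*}
Fix $u$, and form $B$ and $\Sigma$ as in \eqref{double} from the values of $b,\sigma$ at $(\gamma^h,u)$ and $(\eta^h,u)$. By \eqref{ci}, the linear terms in the bracket contribute at most
\[
\langle B,\nabla\Pi\rangle+\tfrac12\Tr(\Sigma\Sigma^T\nabla^2\Pi)+\tfrac h2|\Sigma|^2 .
\]
The two $z$-arguments of $f$ differ by $\Sigma^T\nabla\Pi$. The two $y$-arguments differ by $\bar v_1-\bar v_2=\Xi>0$. So the terms in $f$ contribute at most
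\[
\varpi_\mu(d_\infty(\gamma^h,\eta^h))+L\Xi+\sup_{|\vartheta|\le L}\langle\Sigma\vartheta,\nabla\Pi\rangle .
\]
Combining these bounds and substituting for $\Xi$, we find that as $h\to0$,
\[
c_he^{-(L+1)t_h}\le\sup_{u,\vartheta}\big(\partial_t\Pi+\mathcal B^{u,\vartheta}_{\gamma^h,\eta^h}\Pi+L\Pi\big)+\varpi_\mu(d_\infty(\gamma^h,\eta^h))+o(1).
\]
Along a subsequence, $(\gamma^h,\eta^h)$ converges to a maximizer $(\gamma_t,\eta_t)$ of \eqref{max1} with $t\in[I_*^-,I_*^+)$. The coefficients converge uniformly in $u$. By \eqref{Pi} and \eqref{close},
\[
\tfrac12e^{-(L+1)}c_0\le\varpi_\mu(C_1\delta^{1/q}).
\]
This contradicts \eqref{small}, so $v_1\le v_2$. The last assertion follows from Theorem \ref{t:exist}.
\end{proof}

\subsection{The case of the uniform norm}

We now assume (H$_0$). Then $H$ is continuous for paths in $(\Lambda,d_\infty)$. By density, $f$ is $L$-Lipschitz in $(y,z)$ for all paths in $\Lambda$. We treat sub-solutions, since the argument for super-solutions is symmetric.

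Call a functional on $\Lambda_{[t,t']}$ \emph{regular} if it has a $\mathscr C^{1,2}$ extension which, together with its derivatives, has polynomial growth and is $d_\infty$-Lipschitz on bounded sets. We need three examples.

\begin{itemize}
\item Cylindrical functionals are regular. In the extension, replace $\gamma(s_i)$ by the left limit $\gamma(s_i-)$, with $\gamma(0-)=0$.

\item For a fixed path $\eta_s$, the gauge function
\[
\Theta(\gamma_t,\eta_s)=\Upsilon\big(\|\gamma_t-\eta_s\|_0^4,\,|\gamma(t)-\eta(s)|^4\big)^3+(t-s)^2
\]
is regular in $\gamma_t$ for $t\ge s$. Indeed, let $M^-$ be the supremum of $|\gamma-\eta|^4$ over $[0,t)$. Then
\[
\Upsilon(M^-\vee Q,Q)=\frac{(M^--Q)_+^3}{(M^-)^2}+3Q,
\]
where the fraction is $0$ if $M^-=0$. This is $C^2$ in $Q$, and the vertical derivatives are obtained by treating the maximum as a constant. They are locally Lipschitz by the remark following \eqref{ups}. We have $\Theta\ge\|\gamma_t-\eta_s\|_0^{12}+(t-s)^2$, and the derivatives of $\Theta$ tend to zero with $\Theta$.

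\item The functional $\Psi_N$ is regular on $\Lambda_{[t,t']}$ if $(t,t']$ contains no dyadic point of level $N$. This follows by the same argument, again with left limits at the dyadic points in $[0,t]$. Its Dupire derivatives are the derivatives used in Lemma \ref{l:barrier}.
\end{itemize}

\begin{lem}\label{l:regular}
Let $v$ be a sub-solution as in Theorem \ref{t:unif}. Let $\hat t<t'$, and let $\psi$ be regular on $\Lambda_{[\hat t,t']}$. If $v-\psi$ has maximum $0$ over this set at a path $\hat\gamma$ of length $\hat t$, then $\mathcal E[\psi](\hat\gamma)\le0$.
\end{lem}

\begin{proof}
In the Crandall--Lions case, use a smooth cutoff in time, equal to $1$ near $\hat t$, to glue $\psi$ to $C(1+\Theta(\cdot,0))^m$. Here $0$ is the path of length zero, and $C$ is so large that this functional dominates $v$. The result is an admissible test functional.

In the Tang--Zhang case, for $\varrho>0$ and $\hat t<t\le t'$ put
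\[
\psi^\varrho(\gamma_t)=\psi(\gamma_t)+\Theta(\gamma_t,\hat\gamma)+\frac\varrho{t-\hat t},\qquad m_\varrho=\sup(v-\psi^\varrho)\le0 .
\]
Evaluating at constant extensions of $\hat\gamma$ shows that $m_\varrho\to0$ as $\varrho\to0$.

By compactness, $v-\psi^\varrho$ attains its maximum over the paths of $\bC^\alpha_\mu$ with length in $(\hat t,t']$. Let $\gamma^\mu$ be a maximizer and $t_\mu$ its length. H\"older paths are dense, so these maxima increase to $m_\varrho$ as $\mu\to\infty$. Since $v\le\psi$, for large $\mu$ we have
\begin{equation}\label{near}
\Theta(\gamma^\mu,\hat\gamma)+\frac\varrho{t_\mu-\hat t}\le\varrho-m_\varrho .
\end{equation}
For small $\varrho$ this gives $\|\gamma^\mu\|_0<\|\hat\gamma\|_0+1$ and $\hat t+\varrho\le t_\mu\le\hat t+(t'-\hat t)/4$.

Multiply $\psi^\varrho$ by a smooth function of time that is supported in $(\hat t,t')$ and equals $1$ on $[\hat t+\varrho,(\hat t+t')/2]$. Then add the constant $(v-\psi^\varrho)(\gamma^\mu)$, which is bounded in $\mu$. The result is regular on $\Lambda$, with bounds independent of $\mu$. It therefore lies in $\mathcal J^+_{\mu,\kappa}(\gamma^\mu,v)$ for some $\kappa<(t'-\hat t)/4$ that depends on $\varrho$ but not on $\mu$.

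We apply \eqref{tz} and discard the nonnegative term $\varrho/(t_\mu-\hat t)^2$. With $\psi'=\psi+\Theta(\cdot,\hat\gamma)$, we get
\[
\limsup_{\mu\to\infty}\big[-D_t\psi'-H(\cdot,v,D_x\psi',D_{xx}\psi')\big](\gamma^\mu)\le0 .
\]
Let $\varrho\to0$. The conclusion follows from \eqref{near} and continuity at $\hat\gamma$.
\end{proof}

We also need the Borwein--Preiss principle \cite{BP}, in the time-ordered form of \cite[Lemma 2.13]{Zhou}. The Appendix gives the short proof for our domain.

\begin{lem}\label{l:bp}
Let $F$ be continuous and bounded above on $\Lambda_{[t,t']}$, and let $0<\varrho\le1$. There are paths $\gamma^*$ and $\eta^0,\eta^1,\dots$ in this set with the following properties. Each $\eta^i$ has length at most the length $t^*$ of $\gamma^*$, and
\[
\Theta(\gamma^*,\eta^i)\le\varrho,\qquad F(\gamma^*)\ge\sup F-\varrho .
\]
Moreover, with $\pi=\varrho\sum_{i\ge0}2^{-i}\Theta(\cdot,\eta^i)$, the path $\gamma^*$ maximizes $F-\pi$ over $\Lambda_{[t^*,t']}$.
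\end{lem}

\begin{proof}[Proof of Theorem \ref{t:unif}]
Let $\varphi$ be cylindrical, and let $v-\eps\Psi-\varphi$ have maximum $0$ over $\bC\cap\Lambda_{[\hat t,t']}$ at a path $\hat\gamma$ of length $\hat t$. Since $\Psi=\infty$ outside $\bC$, this is also the maximum over $\Lambda_{[\hat t,t']}$. Put
\[
F_N=v-\eps\Psi_N-\varphi-\Theta(\cdot,\hat\gamma).
\]
Then $F_N(\hat\gamma)\ge0$. By \eqref{C0} and Lemma \ref{l:key}(i),
\begin{equation}\label{coercive}
F_N\le C(1+R_N)^m-\eps C^{-1}(1+R_N)^q,
\end{equation}
with $C$ independent of $N$. So Lemma \ref{l:bp} applies to $F_N$ with $\varrho=1/N$. It gives a path $\gamma^N$ of length $t_N$, with $F_N(\gamma^N)\ge-1/N$. It also gives a perturbation $\pi_N$, regular on $\Lambda_{[t_N,t']}$, whose derivatives at $\gamma^N$ tend to zero.

By \eqref{coercive}, the numbers $R_N(\gamma^N)$ are bounded. By \eqref{osc}, the sequence $(\gamma^N)$ is then equicontinuous, hence relatively compact in $\Lambda$. Let $\gamma^*$ be the limit of a subsequence. The functionals $\Psi_N$ are continuous and increase with $N$, so $\liminf\Psi_N(\gamma^N)\ge\Psi(\gamma^*)$ along this subsequence. Therefore
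\[
0\le\liminf F_N(\gamma^N)\le\limsup F_N(\gamma^N)\le(v-\eps\Psi-\varphi)(\gamma^*)-\Theta(\gamma^*,\hat\gamma)\le-\Theta(\gamma^*,\hat\gamma).
\]
It follows that
\begin{equation}\label{conv}
\gamma^N\to\hat\gamma,\qquad(v-\eps\Psi_N)(\gamma^N)\to\varphi(\hat\gamma).
\end{equation}

In particular $t_N<t'$ for large $N$. Put $\psi_N=\varphi+\Theta(\cdot,\hat\gamma)+\pi_N$. Up to an additive constant, $\psi_N+\eps\Psi_N$ satisfies the hypotheses of Lemma \ref{l:regular} at $\gamma^N$, on a short time interval starting at $t_N$. Hence, at $\gamma^N$,
\begin{align*}
-D_t\psi_N-\eps D_t\Psi_N&\le H\big(\cdot,v,D_x(\psi_N+\eps\Psi_N),D_{xx}(\psi_N+\eps\Psi_N)\big)\\
&\le H(\cdot,v-\eps\Psi_N,D_x\psi_N,D_{xx}\psi_N)+\eps\sup_{u\in U,\,|\vartheta|\le L}\big(\mathcal A^{b+\sigma\vartheta,\sigma}\Psi_N+L\Psi_N\big).
\end{align*}
By (H$_0$), \eqref{C0} and Lemma \ref{l:barrier}(i), the last supremum is at most $-D_t\Psi_N$. The derivatives of $\Psi_N$ therefore drop out:
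\[
\big[-D_t\psi_N-H(\cdot,v-\eps\Psi_N,D_x\psi_N,D_{xx}\psi_N)\big](\gamma^N)\le0 .
\]
Letting $N\to\infty$ and using \eqref{conv}, we obtain $\mathcal E[\varphi](\hat\gamma)\le0$. Thus $v$ is a viscosity sub-solution.

The remaining assertions follow from Theorem \ref{t:comp}, with $m$ taken large enough. Here we use that $\bC$ contains all Lipschitz paths and so is dense in $\Lambda$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l:chain}]
Let $R$ be the supremum of $|e_I(\gamma,\eta)|$ over all dyadic intervals. For an interval of level greater than $N$ we have $|e_I|\le2\mu\iota_N+2\mu^2\iota_N^2$. It therefore suffices to prove $\rho(\gamma,\eta)\le C_\mu R$.

By continuity, it is enough to consider an interval $I$ with dyadic endpoints. It is the union of its maximal dyadic subintervals $I_1,\dots,I_l$, listed from left to right, and at most two of them have any given level. The doubling condition gives $\sum_i\omega(|I_i|)\le C\omega(|I|)$. By the group law,
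\[
x_I^\gamma=\sum_ix^\gamma_{I_i},\qquad a^\gamma_I=\sum_ia^\gamma_{I_i}+\tfrac12\sum_{i<j}[x^\gamma_{I_i},x^\gamma_{I_j}].
\]
Subtracting the same identities for $\eta$, we get
\[
|x_I^\gamma-x_I^\eta|\le CR\,\omega(|I|),\qquad|a_I^\gamma-a_I^\eta|\le CR\,(1+\|\gamma\|_\omega+\|\eta\|_\omega)\,\omega(|I|)^2 .
\]
Since $\|\cdot\|_\omega\le C\mu$ on $\bC_\mu$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bp}]
Put $O_{-1}=\Lambda_{[t,t']}$ and $F_{-1}=F$. For $i\ge0$, choose $\eta^i\in O_{i-1}$ with
\[
F_{i-1}(\eta^i)\ge\sup_{O_{i-1}}F_{i-1}-\varrho^24^{-i},
\]
and set $F_i=F_{i-1}-\varrho2^{-i}\Theta(\cdot,\eta^i)$. Let $O_i$ consist of the paths $\gamma\in O_{i-1}$ that are at least as long as $\eta^i$ and satisfy $F_i(\gamma)\ge F_i(\eta^i)$.

The sets $O_i$ are closed, nonempty and decreasing, and $\Theta(\cdot,\eta^i)\le\varrho2^{-i}$ on $O_i$. By completeness, their intersection is a single path $\gamma^*$. The numbers $F_i(\eta^i)$ are nondecreasing. Hence
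\[
(F-\pi)(\gamma^*)\ge F_i(\eta^i)\ge\sup F-\varrho^2\qquad\text{for all }i .
\]
Any other path $\gamma\in\Lambda_{[t^*,t']}$ lies in $O_{i-1}\setminus O_i$ for some $i\ge0$. For this $i$,
\[
(F-\pi)(\gamma)\le F_i(\gamma)<F_i(\eta^i)\le(F-\pi)(\gamma^*).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BF} R. Bonic and J. Frampton, Smooth functions on Banach manifolds, \emph{J. Math. Mech.} 15 (1966), 877--898.

\bibitem{BP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.

\bibitem{Cie} Z. Ciesielski, On the isomorphisms of the spaces $H_\alpha$ and $m$, \emph{Bull. Acad. Polon. Sci.} 8 (1960), 217--222.

\bibitem{CTT} J. Claisse, D. Talay and X. Tan, A pseudo-Markov property for controlled diffusion processes, \emph{SIAM J. Control Optim.} 54 (2016), 1017--1029.

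\bibitem{CF} R. Cont and D.-A. Fourni\'e, Functional It\^o calculus and stochastic integral representation of martingales, \emph{Ann. Probab.} 41 (2013), 109--133.

\bibitem{CK} R. Cont and A. Kalinin, On the support of solutions of stochastic differential equations with path-dependent coefficients, arXiv:1806.08988.

\bibitem{CGRR} A. Cosso, F. Gozzi, M. Rosestolato and F. Russo, Path-dependent Hamilton--Jacobi--Bellman equation: uniqueness of Crandall--Lions viscosity solutions, arXiv:2107.05959.

\bibitem{CR} A. Cosso and F. Russo, Crandall--Lions viscosity solutions for path-dependent PDEs: the case of heat equation, arXiv:1911.13095.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{CL} M. G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations in infinite dimensions IV, \emph{J. Funct. Anal.} 90 (1990), 237--283.

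\bibitem{CsR} M. Cs\"org\H{o} and P. R\'ev\'esz, \emph{Strong Approximations in Probability and Statistics}, Academic Press, 1981.

\bibitem{Dupire} B. Dupire, Functional It\^o calculus, Bloomberg Portfolio Research Paper 2009-04, 2009.

\bibitem{EKTZ} I. Ekren, C. Keller, N. Touzi and J. Zhang, On viscosity solutions of path dependent PDEs, \emph{Ann. Probab.} 42 (2014), 204--236.

\bibitem{ETZ} I. Ekren, N. Touzi and J. Zhang, Viscosity solutions of fully nonlinear parabolic path dependent PDEs: Parts I and II, arXiv:1210.0006 and arXiv:1210.0007.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{FH} P. K. Friz and M. Hairer, \emph{A Course on Rough Paths}, 2nd ed., Springer, 2020.

\bibitem{Gom} M. I. Gomoyunov, Path-dependent Hamilton--Jacobi equations: uniqueness results for viscosity solutions defined via families of compact sets, arXiv:2604.25305.

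\bibitem{Lions} P.-L. Lions, Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions III, \emph{J. Funct. Anal.} 86 (1989), 1--18.

\bibitem{Luk} N. Yu. Lukoyanov, On viscosity solution of functional Hamilton--Jacobi type equations for hereditary systems, \emph{Proc. Steklov Inst. Math.} 259, suppl. 2 (2007), S190--S200.

\bibitem{Peng} S. Peng, Note on viscosity solution of path-dependent PDE and $G$-martingales, arXiv:1106.1144.

\bibitem{RTZ} Z. Ren, N. Touzi and J. Zhang, Comparison of viscosity solutions of fully nonlinear degenerate parabolic path-dependent PDEs, arXiv:1511.05910.

\bibitem{TZ} S. Tang and F. Zhang, Path-dependent optimal stochastic control and viscosity solution of associated Bellman equations, arXiv:1210.2078.

\bibitem{TZhou} S. Tang and J. Zhou, Viscosity solutions of second order path-dependent partial differential equations and applications, arXiv:2405.06309.

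\bibitem{Zhou} J. Zhou, Viscosity solutions to second order path-dependent Hamilton--Jacobi--Bellman equations and applications, \emph{Ann. Appl. Probab.} 33 (2023), 5564--5612; arXiv:2005.05309.

\bibitem{ZTZ} J. Zhou, N. Touzi and J. Zhang, Viscosity solutions for HJB equations on the process space, arXiv:2401.04920.

\end{thebibliography}

\end{document}
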